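# Model checking by inverse regression: the exact size of the alternatives that a model-adaptive test misses

Claude

*Autonomous unpublished manuscript*

**Abstract.** The model-adaptive test of Guo and Zhu (2014) smooths residuals along estimated directions. When these directions come from inverse regression, its consistency rests on the assumption that none is overlooked. We determine what remains without that assumption, for the linear null model with standard normal predictors and independent normal errors. For every $k$, a test built on inverse moments of order at most $k$ has limiting power equal to its level against some fixed smooth alternatives. Consider departures from a linear function of unit slope that lie in the unit Gaussian Sobolev ball of order $s$. The supremum of the $L^2$ norms of the hidden departures is at most $(k+1)^{-s/2}$, and it tends to this bound as the structural dimension $q$ grows. If instead $k\to\infty$ with $2\le q=o(k)$, the supremum is asymptotic to $(2k)^{-s/2}$. Second moments give consistency against every polynomial regression of degree at least two, although they can miss a direction of a cubic.

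## 1. Introduction

We work with the regression model
$$
Y=m(X)+\epsilon,\qquad X\sim N(0,I_p),\qquad \epsilon\sim N(0,1)\ \text{independent of }X, \tag{1}
$$
where $Em^2(X)<\infty$. The null hypothesis is that $m(x)=\beta^\top x$ for some $\beta$.

Kernel tests such as that of Zheng (1996) are omnibus, but they smooth in $p$ dimensions. Stute and Zhu (2002) look only along the fitted index, and so give up the omnibus property. Guo and Zhu (2014) proposed to estimate the central subspace first and to smooth along the estimate. One version of their test uses minimum average variance estimation (MAVE), which itself requires multivariate smoothing. The other uses discretization-expectation estimation (DEE; Zhu et al. 2010), a form of inverse regression that requires none. Inverse regression is also the first step of later tests, such as that of Tan and Zhu (2019).

The consistency of the DEE version relies on the *coverage condition* (Cook 2004), which says that the candidate matrix spans the whole central subspace. Sliced inverse regression (SIR; Li 1991) is known to violate it at symmetric regressions. The usual remedy is to use second inverse moments, as in sliced average variance estimation (SAVE; Cook and Weisberg 1991), or third moments (Yin and Cook 2003). We ask how far this remedy can go. Model (1) favours it, since the linearity and constant variance conditions hold exactly.

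Let $R_k(q)$ be the largest lack of fit that can be hidden from a test of order $k$. Here the departure from a unit-slope linear function ranges over the unit Gaussian Sobolev ball of order $s$, and the structural dimension is at most $q$. Our main result is
$$
\lim_{q\to\infty}R_k(q)=(k+1)^{-s/2}\quad\text{for every }k,
$$
$$
R_k(q)\sim(2k)^{-s/2}\quad\text{as }k\to\infty\text{ with }2\le q=o(k).
$$
For comparison, regressing the residuals on all polynomials of degree at most $K$ misses departures of size up to exactly $(K+1)^{-s/2}$. In the worst case, therefore, slicing the response doubles the effective degree when there are few indices, and gains nothing when there are many.

The closest earlier work is in learning theory. Damian et al. (2024) constructed, for every $k$, a smooth function of one normal variable whose first $k$ inverse moments are trivial. They did so by moving the endpoints of its level sets, an idea that we also use. Their result already implies that hidden alternatives exist but, to our knowledge, gives no bound on their size. Rapidly oscillating cosines have this property approximately, and they are the hard instances of Song, Zadik and Bruna (2021). We show that a cosine of frequency $\omega$ can be corrected to have it exactly, with a sharp threshold at $\omega^2=2k$. The inequality $R_k(q)\le(k+1)^{-s/2}$ is elementary. What we believe to be new is its sharpness, both halves of the $(2k)^{-s/2}$ law, and the threshold.

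For polynomials, Chen and Meka (2020) and Damian, Lee and Bruna (2025) showed that second moments find all directions if one repeatedly conditions on the directions already found. Guo and Zhu make a single pass. We adapt Chen and Meka's tail argument to show that one pass suffices for testing. We also show that it does not suffice for coverage, even with five moments.

Section 2 describes the tests, and Section 3 states the results. Section 4 gives two explicit examples, and Section 5 discusses the scope. All proofs are in the Appendix.

## 2. Model-adaptive tests of order $k$

### 2.1 The test statistic

Let $\hat e_i=y_i-\hat\beta^\top x_i$ be the least squares residuals from an independent sample of size $n$. Given a $p\times\hat q$ matrix $\hat B$ with orthonormal columns, put $K_{ij}=K\{\hat B^\top(x_i-x_j)/h\}$ and
$$
V_n=\frac{\sum_{i\ne j}\hat e_i\hat e_jK_{ij}}{n(n-1)h^{\hat q}},\qquad
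\widehat{\mathrm{Var}}=\frac{2\sum_{i\ne j}\hat e_i^2\hat e_j^2K_{ij}^2}{n(n-1)h^{\hat q}},\qquad
T_n=\frac{\{n(n-1)h\}^{1/2}V_n}{\widehat{\mathrm{Var}}^{1/2}}.
$$
Guo and Zhu's test compares $T_n^2$ with the upper $\alpha$ quantile of $\chi_1^2$.

### 2.2 The directions identified by inverse moments

Let $\mathcal S_k$ be the smallest subspace $\mathcal S$ such that
$$
E\big[Q(X)-E\{Q(X)\mid P_{\mathcal S}X\}\ \big|\ Y\big]=0
\quad\text{for all polynomials }Q\text{ of degree at most }k. \tag{2}
$$
If $\mathbf H_j(X)$ denotes the $j$th Hermite tensor, then (2) says that $E\{\mathbf H_j(X)\mid Y\}\in\mathcal S^{\otimes j}$ for $1\le j\le k$. Hence the smallest subspace exists. The characteristic function of $\epsilon$ has no zeros, so $Y$ may be replaced by $m(X)$ in (2).

We say that the test has *order $k$* if $\hat q$ and $\hat B$ are obtained from a symmetric matrix $\hat M=M+O_p(n^{-1/2})$, where $M$ is positive semidefinite with range $\mathcal S_k$. The dimension $\hat q$ is selected by Guo and Zhu's BIC rule for DEE, and $\hat B$ consists of the leading eigenvectors. In that rule a nonzero eigenvalue of $M$ contributes a term of order $n$, a zero eigenvalue contributes $O_p(1)$, and the penalty has order $n^{1/2}$. Thus, when $\mathcal S_k\neq\{0\}$,
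$$
P(\hat q=\dim\mathcal S_k)\to1,\qquad \hat B\hat B^\top-P_{\mathcal S_k}=O_p(n^{-1/2}). \tag{3}
$$

The DEE matrix based on SIR has range $\mathcal S_1$. The one based on SAVE has range $\mathcal S_2$. Indeed, its null vectors $v$ are those with $\mathrm{Var}\{X\mid I(Y\le t)\}v=v$ for all $t$. By the variance decomposition, this is equivalent to $E(v^\top X\mid Y)=0$ together with $E\{(XX^\top-I_p)v\mid Y\}=0$.

For general $k$, write $E\{\mathbf H_j(X)I(Y\le t)\}$ as a $p\times p^{j-1}$ matrix $A_j(t)$. One may then use $M=\sum_{j=1}^kE\{A_j(Y)A_j(Y)^\top\}$ and its sample version.

### 2.3 Hidden alternatives

From now on, $\beta=E(XY)$ and $e=Y-\beta^\top X$. Note that $\beta\in\mathcal S_1$. We call $m$ *hidden to order $k$* if
$$
\beta\ne0,\qquad \mathcal S_k=\mathrm{span}(\beta),\qquad E(Y\mid\beta^\top X)=\beta^\top X .
$$

A function $\sigma$ of a standard normal vector $V$ is *invisible to order $k$* if $E\{Q(V)\mid\sigma(V)\}=EQ(V)$ for all polynomials $Q$ of degree at most $k$. If $\sigma$ is also centred and square integrable, then
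$$
m(x)=x_1+a\,\sigma(x_2,\dots,x_p) \tag{4}
$$
is hidden to order $k$ for every $a$. For these alternatives, (2) holds with $\mathcal S=\mathrm{span}(\beta)$ even conditionally on $(Y,X_1)$. So nothing is gained by slicing the residual, or by conditioning on the direction already found.

Let $H_\alpha$ be the orthonormal Hermite polynomials. For $s>0$ put
$$
\|\Delta\|_2^2=E\Delta^2(X),\qquad |\Delta|_s^2=\sum_\alpha|\alpha|^s\{E\Delta(X)H_\alpha(X)\}^2 .
$$
In particular $|\Delta|_1^2=E|\nabla\Delta|^2$. With $\Delta(x)=m(x)-\beta^\top x$, define
$$
R_k(q)=\sup\big\{\|\Delta\|_2:\ m\text{ is hidden to order }k,\ |\beta|=1,\ |\Delta|_s\le1\big\},
$$
where $m$ ranges over functions of at most $q$ linear indices. The vector $\beta$ lies in the span of these indices, and the remaining coordinates are independent of them and of $Y$. Hence $R_k(q)$ is the same for all $p\ge q$.

## 3. Asymptotic properties

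### 3.1 Limiting distribution under a fixed alternative

**Theorem 1.** *Consider a test of order $k$ under model (1) and Conditions 1–3 of the Appendix. Let $B$ be an orthonormal basis of $\mathcal S_k$, and let $d=\dim\mathcal S_k$.*

*(i) If $E(e\mid B^\top X)=0$, then $h^{(d-1)/2}T_n\Rightarrow N(0,1)$.*

*(ii) Otherwise, $T_n\to+\infty$ in probability.*

*Consequently, when $\beta\ne0$, the power tends to $\alpha$ if $m$ is hidden to order $k$, and to one if it is not.*

### 3.2 Power study

Our main theorem measures the alternatives at which the power tends to $\alpha$.

**Theorem 2.** *Assume model (1), and fix $s>0$.*

*(i) For all $k,q\ge1$ we have $R_k(q)\le(k+1)^{-s/2}$. For each $k$,*
$$\lim_{q\to\infty}R_k(q)=(k+1)^{-s/2}.$$

*(ii) If $k\to\infty$ and $2\le q=o(k)$, then*
$$R_k(q)=\{1+o(1)\}(2k)^{-s/2}.$$

*Both limits are unchanged if the supremum is restricted to alternatives (4) that have bounded $\sigma$ and satisfy Condition 1.*

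**Remark 1.** Take $s=1$ and the test based on SAVE. Under the conditions of Theorem 1 with $\beta\neq0$, it detects every departure with $E\Delta^2>\frac13E|\nabla\Delta|^2$. No constant smaller than $\frac13$ works in all dimensions.

The lower bound in (ii) comes from alternatives of the form $\beta^\top x+g_1(\beta_1^\top x)$ with $\beta_1\perp\beta$. These are the alternatives that Guo and Zhu use to motivate model adaptation.

**Theorem 3.** *Fix $0<\delta<1$, and let $Z\sim N(0,1)$. There are positive constants $c,C,C_0,C_1,\dots$, depending only on $\delta$, such that the following hold for all large $k$.*

*(i) If $\omega^2=(2+\delta)k$, there is a $C^\infty$ function $\sigma:\mathbb R\to[-1,1]$, invisible to order $k$, with*
$$
\sup_x\Big|\frac{d^j}{dx^j}\{\sigma(x)-\cos\omega x\}\Big|\le C_je^{-ck}\qquad\text{for all }j\ge0 .
$$

*(ii) If $\omega^2\le(2-\delta)k$, every integrable $\sigma$ that is invisible to order $k$ satisfies*
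$$|\mathrm{Cov}\{\sigma(Z),\cos\omega Z\}|\le Ce^{-ck}E|\sigma(Z)|.$$

### 3.3 Polynomial alternatives

**Theorem 4.** *Assume model (1), with $m$ a polynomial.*

*(i) If $k\ge2$ and $\deg m\ge2$, then $E\{m(X)\mid P_{\mathcal S_k}X\}$ has the same degree as $m$. Hence $T_n\to+\infty$ in probability for every test of order $k$ that satisfies Conditions 2 and 3.*

*(ii) If $\deg m\le2$, then $\mathcal S_2$ is the central subspace. This fails for*
$$m(x)=x_1(x_2^2-x_3^2-x_4^2-x_5^2),$$
*for which the $x_2$ axis is orthogonal to $\mathcal S_2$.*

*(iii) For $v\in\mathbb R$, $w,u\in\mathbb R^3$ and $u'\in\mathbb R^5$, let*
$$m=\{(v^2-|w|^2)^2-4|u|^2|u'|^2\}^2 .$$
*Then the $v$ axis is orthogonal to $\mathcal S_5$.*

## 4. Examples

**Example 1.** Study 3 of Guo and Zhu uses $m(x)=\beta_1^\top x+a(\beta_2^\top x)^2$ with orthonormal $\beta_1,\beta_2$. Under (1), symmetry gives $\mathcal S_1=\mathrm{span}(\beta_1)$, and $E(e\mid\beta_1^\top X)=a$. Asymptotically, then, the SIR-based test detects this alternative only through its mean. If $(\beta_2^\top x)^2$ is replaced by $(\beta_2^\top x)^2-1$, the power tends to $\alpha$ for every $a$.

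This example attains the bound of Theorem 2(i) for $k=1$. For $k\ge2$ no alternative attains it. Equality would force $\Delta$ to be a polynomial, which Theorem 4(i) excludes.

**Example 2.** Let $Z_1,\dots,Z_{k+1}$ be independent standard normal quaternions, and put
$$\sigma=\frac{\mathrm{Re}(Z_1\cdots Z_{k+1})}{|Z_1|\cdots|Z_{k+1}|}.$$
Given any $k$ of the factors, the normalized product is uniform on the sphere $S^3$. So $\sigma$ is invisible to order $k$. In each $Z_j$ it is a spherical harmonic of degree one, which gives
$$E|\nabla\sigma|^2=3(k+1)\,E|Z_1|^{-2}\,E\sigma^2=\tfrac32(k+1)E\sigma^2 .$$
For $s=1$ it follows that $R_k(4k+5)^2\ge2/(3k+3)$. Thus the condition $q=o(k)$ in Theorem 2(ii) cannot in general be relaxed to $q=O(k)$.

## 5. Discussions

No fixed number of inverse moments makes the model-adaptive test omnibus. To rule out all hidden departures of size $\varepsilon$ in the Sobolev ball, one needs order $k\sim\varepsilon^{-2/s}/2$ as $\varepsilon\to0$ when the structural dimension is at most a fixed $q\ge2$. One needs $k\sim\varepsilon^{-2/s}$ when it is unrestricted.

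These results concern the linear null model under (1), and inverse regression of finite order. They do not apply to the MAVE version of the test. They also do not contradict Guo and Zhu's consistency theorem in cases where coverage holds.

Two questions remain open here. One is the constant in Theorem 2 when $q$ is proportional to $k$. The other is whether some fixed order gives coverage for all polynomials. By Theorem 4(iii), such an order would be at least six.

## Appendix. Proofs of the theorems

### A.1 Conditions

The following conditions are used only for statements about $T_n$.

1. The dimension $d=\dim\mathcal S_k$ is at least one. The function $m$ is of class $C^{d+2}$, and it and these derivatives grow at most polynomially.
2. The bandwidth is $h=c_0n^{-1/(4+\hat q)}$ for a constant $c_0>0$.
3. The kernel $K$ on $\mathbb R^d$ is a continuous, spherically symmetric density with compact support. Its characteristic function satisfies $\int(1+|t|)|\hat K(t)|\,dt<\infty$.

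Guo and Zhu's recommended bandwidth satisfies Condition 2, and for $d=1$ their quartic kernel satisfies Condition 3. Below, $\mathrm i=\sqrt{-1}$, and the positive constants $c,C$ may change from line to line.

### A.2 Lemmas

The first lemma shows how positivity produces the factor two.

**Lemma 1.** *Let $\nu$ be a probability measure on $\mathbb R$ whose first $k$ moments are those of $N(0,1)$. Then*
$$
\Big|\int e^{\mathrm iyx}\,d\nu(x)-e^{-y^2/2}\Big|\le Ce^{-ck}\qquad\text{for }y^2\le(2-\delta)k,
$$
*where $c,C$ depend only on $\delta\in(0,1)$.*

*Proof.* We may assume that $k$ is large. Put $N=\lfloor k/2\rfloor$ and
$$a_j(t)=e^{-t^2/2}\frac{(\mathrm it)^j}{\sqrt{j!}},\qquad P_t=\sum_{j<N}a_j(t)H_j .$$
Thus $P_t$ is the truncated Hermite expansion of $e^{\mathrm itx}$. The recurrence $xH_j=\sqrt{j+1}H_{j+1}+\sqrt jH_{j-1}$ gives
$$
\partial_tP_t-\mathrm ixP_t=\mathrm i\sqrt N\{a_N(t)H_{N-1}-a_{N-1}(t)H_N\}.
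$$
Since $2N\le k$, the right side has squared $L^2(\nu)$ norm $N(|a_N|^2+|a_{N-1}|^2)$. The numbers $|a_j(t)|^2$ are Poisson probabilities with mean $t^2$. So this norm is at most $Ce^{-ck}$ whenever $t^2\le(1-\delta/2)k/2$.

Integrating $\partial_t(e^{-\mathrm itx}P_t)$ from $0$ to $y/2$ yields $\|P_{y/2}-e^{\mathrm iyx/2}\|_{L^2(\nu)}\le Ce^{-ck}$. Also $\|P_{y/2}\|_{L^2(\nu)}\le1$. Therefore
$$\Big|\int e^{\mathrm iyx}d\nu-\int P_{y/2}^2\,d\nu\Big|\le Ce^{-ck}.$$
The same bound holds for $N(0,1)$, and $P_{y/2}^2$ has the same integral under both measures. ∎

**Lemma 2.** *Let $0<\delta<1/2$. Let $m$ be hidden to order $k$, with $\beta$ the first coordinate vector, and write $X=(U,V)$ with $U=X_1$. For an event $A$ determined by $m(X)$, put*
$$f_A=I_A-P(A\mid U),\qquad G(\zeta)=E(f_Ae^{\zeta^\top X}),\quad\zeta\in\mathbb C^p .$$
*Then, with $c,C$ depending only on $\delta$,*
$$
|G(\zeta)|\le Ce^{-ck}P(A)^{1/2}e^{|\mathrm{Re}\,\zeta|^2} \tag{5}
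$$
*whenever $|\zeta|^2\le(2-3\delta)k$.*

*Proof.* We have $|f_A|\le1$ and $\|f_A\|_2\le P(A)^{1/2}$. By the Cauchy–Schwarz inequality,
$$
|G(\zeta)|\le P(A)^{1/2}e^{|\mathrm{Re}\,\zeta|^2}\qquad\text{for all }\zeta. \tag{6}
$$
We may therefore assume that $k$ is large, and that $P(A)=e^{-\rho^2/2}>0$ with $\rho\ge0$. Write $\zeta=(z,b+\mathrm iy)$ with $b,y\in\mathbb R^{p-1}$, and put $x=\mathrm{Re}\,z$. Steps 1 and 2 prove (5) for $b=0$ on the larger ball $|\zeta|^2\le(2-2\delta)k$. Step 3 treats $b\neq0$.

*Step 1: events that are not too rare.* By (2), $f_A$ is orthogonal to all polynomials of degree at most $k$. Hence $G_1(\zeta)=G(\zeta)e^{-\zeta^\top\zeta/4}$ vanishes at the origin to order at least $k$. From $|G(\zeta)|\le e^{|\mathrm{Re}\,\zeta|^2/2}$ we get $|G_1(\zeta)|\le e^{|\zeta|^2/4}$.

Apply the Schwarz lemma on the disc of radius $\sqrt{2k}$ in the complex line through $\zeta$. With $\theta=|\zeta|^2/(2k)\le1-\delta$, it gives $|G_1(\zeta)|\le(\theta e)^{k/2}$. Therefore
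$$
|G(\zeta)|\le e^{|\mathrm{Re}\,\zeta|^2/2}(\theta e^{1-\theta})^{k/2}\le e^{|\mathrm{Re}\,\zeta|^2/2}e^{-c_1k}
$$
for some $c_1=c_1(\delta)>0$. This proves (5) when $\rho^2\le2c_1k$.

*Step 2: rare events.* Let $\rho^2>2c_1k$ and $b=0$. If $|x|\ge\rho$, then
$$|G|\le e^{x^2/2}\le P(A)^{1/2}e^{x^2-\rho^2/4},$$
which suffices. For $|x|\le\rho$, Hölder's inequality with exponent $\rho/|x|$ gives
$$
E(e^{xU}\mid A)\le e^{\rho|x|}. \tag{7}
$$
It follows that
$$
|G(z,\mathrm iy)|\le2P(A)e^{\rho|x|}=2P(A)^{1/2}e^{x^2-(|x|-\rho/2)^2}. \tag{8}
$$
This proves (5) unless $\rho/4\le|x|\le3\rho/4$. In that case $\rho\le4\sqrt{2k}<6\sqrt k$, and by symmetry we may take $x>0$.

By (8), the function $g(z)=G(z,\mathrm iy)e^{-\rho z}/P(A)$ is bounded by $2$ on the strip $0\le\mathrm{Re}\,z\le\rho$. On the left edge,
$$
|g(\mathrm i\tau)|=\big|E\{e^{\mathrm i\tau U}(e^{\mathrm iy^\top V}-e^{-|y|^2/2})\mid A\}\big|.
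$$
We claim that this is at most $Ce^{-ck}$ for $|\tau|\le\eta\sqrt k$, where $\eta=\eta(\delta)$ is small. The case $y=0$ is trivial, so let $y\ne0$.

Let $Q$ be the Taylor polynomial of $u\mapsto e^{\mathrm i\tau u}$ of degree $N=\lfloor\delta k/4\rfloor$. Then
$$|Q(u)|\le e^{|\tau u|},\qquad |e^{\mathrm i\tau u}-Q(u)|\le2^{-N}e^{2|\tau u|}.$$
For small $\eta$ we have $2|\tau|\le\rho$, so (7) gives $E(e^{2|\tau U|}\mid A)\le2e^{12\eta k}$.

Let $Q_1$ be the real or imaginary part of $Q$, and write $4Q_1=(1+Q_1)^2-(1-Q_1)^2$. Reweight $P(\cdot\mid A)$ by $\{1\pm Q_1(U)\}^2$ and normalize. By (2), the variable $y^\top V/|y|$ then has standard normal moments up to order $k-2N$. Since $|y|^2\le(2-2\delta)k\le(2-\delta)(k-2N)$, Lemma 1 applies to each reweighted law. We obtain
$$|g(\mathrm i\tau)|\le C(e^{-ck}+2^{-N})e^{12\eta k},$$
with $c$ independent of $\eta$. Taking $\eta$ small proves the claim.

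The width of the strip lies between $\sqrt{2c_1k}$ and $6\sqrt k$. So the segment $\{\mathrm i\tau:|\tau|\le\eta\sqrt k\}$ has harmonic measure at least $c(\delta)>0$ at every point with $\rho/4\le x\le3\rho/4$ and $|\mathrm{Im}\,z|\le\sqrt{2k}$. The two-constants theorem gives $|g(z)|\le Ce^{-ck}$ at these points. This improves (8) by the factor needed for (5).

*Step 3: $b\ne0$.* Let $|\zeta|^2\le(2-3\delta)k$, and put
$$g(\lambda)=P(A)^{-1/2}e^{\lambda^2-x^2}G(z,\mathrm iy+\lambda b/|b|).$$
By (6), $|g(\lambda)|\le\exp\{2(\mathrm{Re}\,\lambda)^2-(\mathrm{Im}\,\lambda)^2\}$. On the imaginary axis, Steps 1 and 2 apply as long as $|\lambda|\le(\sqrt{2-2\delta}-\sqrt{2-3\delta})\sqrt k$. Together these bounds give $|g|\le Ce^{-c_2k}$ on the whole axis, for some $c_2=c_2(\delta)>0$.

The three-lines theorem on $0\le\mathrm{Re}\,\lambda\le2|b|$ now yields $|g(|b|)|\le Ce^{-c_2k/2+4|b|^2}$. This proves (5) if $|b|^2\le c_2k/16$.

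For larger $|b|$, put $V'=b^\top V/|b|$. The event $\{V'\le|b|/2\}$ contributes at most $P(A)^{1/2}e^{x^2+|b|^2/2}$ to $|G|$, which is small enough. For its complement, take $j=\lfloor|b|^2/16\rfloor$, so that $2j\le k$. Using $f_A^2\le I_A+P(A\mid U)$, (2) and Markov's inequality, we get
$$
E\{f_A^2I(V'>|b|/2)\}\le2P(A)(8j/|b|^2)^j\le2^{1-j}P(A).
$$
The Cauchy–Schwarz inequality completes the proof. ∎

### A.3 Proofs of the theorems

We prove Theorem 3 before Theorem 2, which uses it.

**Proof of Theorem 1.** By (3) and the spherical symmetry of $K$, we may assume that $\hat q=d$ and $\hat B-B=O_p(n^{-1/2})$. Also $\hat\beta-\beta=O_p(n^{-1/2})$. A superscript $0$ marks a statistic computed with $B$ and the $e_i$ in place of their estimates.

This replacement moves the residuals and the arguments of $K$ by $o_p(1)$, uniformly, because $\max_i|x_i|=O_p(\sqrt{\log n})$. The kernel is Lipschitz, and only pairs with $|B^\top(x_i-x_j)|\le Ch$ contribute. Hence $V_n-V_n^0=o_p(1)$ and $\widehat{\mathrm{Var}}-\widehat{\mathrm{Var}}{}^0=o_p(1)$.

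Both $V_n^0$ and $\widehat{\mathrm{Var}}{}^0$ are U-statistics with variance $O(n^{-1}+n^{-2}h^{-d})$. The mean of $\widehat{\mathrm{Var}}{}^0$ has a positive limit. The mean of $V_n^0$ tends to $E[\{E(e\mid B^\top X)\}^2\phi_d(B^\top X)]$, where $\phi_d$ is the standard normal density. This proves (ii).

In case (i), the kernel $J_{12}=e_1e_2K\{B^\top(x_1-x_2)/h\}$ is degenerate. Let $L_{12}=E(J_{13}J_{23}\mid x_1,e_1,x_2,e_2)$. Hall (1984, Theorem 1) states that $\sum_{i<j}J_{ij}$ is asymptotically normal with variance $n^2EJ_{12}^2/2$, provided that
$$(EL_{12}^2+n^{-1}EJ_{12}^4)/(EJ_{12}^2)^2\to0 .$$
Here $EJ_{12}^2\asymp h^d$, $EJ_{12}^4=O(h^d)$ and $EL_{12}^2=O(h^{3d})$. So $h^{(d-1)/2}T_n^0\Rightarrow N(0,1)$, and it remains to show that $nh^{d/2}(V_n-V_n^0)=o_p(1)$.

Put $S(\omega)=n^{-1/2}\sum_j\hat e_je^{\mathrm i\omega^\top x_j}$. Fourier inversion gives
$$
(n-1)V_n=(2\pi)^{-d}\int\hat K(ht)|S(\hat Bt)|^2dt-\frac{K(0)}{nh^d}\sum_j\hat e_j^2 ,
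$$
and likewise for $V_n^0$. The last terms differ negligibly, since $\sum_j(\hat e_j^2-e_j^2)=O_p(1)$. The region $|t|>n^3$ contributes $O_p(n^{-2}h^{-d-1})=o_p(1)$ to each integral.

For $g\in\{e,X,eX\}$ and every $\gamma>0$, Rosenthal's inequality and a union bound over a grid of mesh $1/n$ give
$$
\sup_{|\omega|\le n^3}\Big|n^{-1/2}\sum_j\{g_je^{\mathrm i\omega^\top x_j}-E(ge^{\mathrm i\omega^\top X})\}\Big|=O_p(n^\gamma).
$$
By Condition 1, $|E(ge^{\mathrm i\omega^\top X})|\le C(1+|\omega|)^{-d-2}$. For $g=e$ this expectation vanishes at $\omega=Bt$. Apply the mean value theorem on the segment from $Bt$ to $\hat Bt$. Uniformly for $|t|\le n^3$, both $S(\hat Bt)$ and $S^0(Bt)$ are then $O_p(n^\gamma)$, and
$$
|S(\hat Bt)-S^0(Bt)|\le O_p(1)\{(1+|t|)^{-d-1}+n^{\gamma-1/2}(1+|t|)\}.
$$
Therefore
$$nh^{d/2}(V_n-V_n^0)=O_p(n^\gamma h^{d/2}+n^{2\gamma-1/2}h^{-d/2-1}),$$
which is $o_p(1)$ for small $\gamma$.

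Finally, if $d\ge2$ in case (i), then $|T_n|\to\infty$ in probability. This gives the statement about power. ∎

**Proof of Theorem 3.** Part (ii) follows by applying Lemma 1 to the conditional law of $Z$ given $\sigma(Z)$. For (i) we construct $\sigma(x)=\cos\{\omega\kappa^{-1}(x)\}$, where $\kappa$ is a diffeomorphism close to the identity. In this proof $\|\cdot\|$ is the norm of $L^2(dx)$, and the Fourier transform is unitary. We call a quantity *tame* if it is bounded by $Ck^C$.

*Step 1: weighted polynomials are almost band-limited.* Let $\mathcal W=\{Q\phi_1:\deg Q\le k\}$. This is the span of the orthonormal Hermite functions $\psi_0,\dots,\psi_k$, which are eigenfunctions of the Fourier transform. Differentiation and multiplication by $x$ raise the degree by one and have norm at most $\sqrt{2k+2}$ on $\mathcal W$. So each Schwartz seminorm of a unit vector of $\mathcal W$ is tame.

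Mehler's formula states that
$$\sum_{j\ge0}e^{-2\lambda j}\psi_j(\xi)^2=\{\pi(1-e^{-4\lambda})\}^{-1/2}e^{-\xi^2\tanh\lambda}.$$
Fix $\lambda>0$ so small that $(2+\delta)\tanh\lambda>2\lambda$. The Cauchy–Schwarz inequality then gives
$$
|\hat W(\xi)|\le C\|W\|e^{-c\xi^2}\qquad\text{for }W\in\mathcal W,\ |\xi|\ge\omega. \tag{9}
$$

Let $w_1,\dots,w_k$ be a real orthonormal basis of $\{W\in\mathcal W:\int W=0\}$, and put $W_j(x)=\int_{-\infty}^xw_j$. Then $W_j\in\mathcal W$. Its norm is tame, because $\|W_j\|^2=-2\int xW_jw_j\le2\sqrt{2k+2}\,\|W_j\|$.

*Step 2: the directions of perturbation.* Define
$$
g_i(t)=(2\pi)^{-1/2}\int_0^\omega\hat w_i(\xi)e^{\mathrm i\xi t}d\xi,\qquad
v_i(t)=\mathrm{Re}\{4\mathrm i\,g_i(t)e^{-\mathrm i\omega t}\}.
$$
The use of a one-sided spectrum to avoid aliasing is in the spirit of Logan (1984). Each derivative of $v_i$ has a tame supremum norm. For integers $l\ge1$,
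$$
v_i(t)\sin l\omega t=2\,\mathrm{Re}\{g_i(t)e^{\mathrm i(l-1)\omega t}-g_i(t)e^{-\mathrm i(l+1)\omega t}\}.
$$
For $l=1$ the first term is $2\,\mathrm{Re}\,g_i$, which is $w_i$ with its frequencies outside $[-\omega,\omega]$ removed. Every other term has spectrum in $\{|\xi|\ge\max(1,l-1)\omega\}$. By (9) and Plancherel's identity,
$$
\int w_jv_i\sin l\omega t\,dt=I(i=j,\ l=1)+O(e^{-cl^2k}),\qquad
\int W_j\sin l\omega t\,dt=O(e^{-cl^2k}). \tag{10}
$$

*Step 3: solving at each level.* Let $U_{l-1}$ be the Chebyshev polynomial defined by $U_{l-1}(\cos\theta)=\sin l\theta/\sin\theta$. For $a\in\mathbb R^k$ and $y\in[-1,1]$, put
$$
F_j(a,y)=\sum_{l\ge1}U_{l-1}(y)\int W_j\{t+a^\top v(t)\}\sin l\omega t\,dt,\qquad 1\le j\le k .
$$
Restrict $a$ to a ball of radius $k^{-C}$ on which $|a^\top v'|\le1/2$. On this ball, each derivative of $W_j\{t+a^\top v(t)\}$ in $(a,t)$ has a tame $L^1(dt)$ norm. Markov's inequality for polynomials gives $|U_{l-1}^{(r)}|\le l^{2r+1}$ on $[-1,1]$. Repeated integration by parts in $t$ therefore shows that $F$ is $C^\infty$ and that each of its derivatives is tame.

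By (10), there is $c_3>0$ such that, uniformly in $y$ and for each $r\ge0$,
$$\partial_y^rF(0,y)=O(e^{-2c_3k}),\qquad \partial_aF(0,y)=I_k+O(e^{-2c_3k}).$$
For large $k$, the map $a\mapsto a-F(a,y)$ is thus a contraction of the ball $|a|\le e^{-c_3k}$. Its fixed point $a(y)$ satisfies $F\{a(y),y\}=0$, and it is $C^\infty$ on $[-1,1]$ by the implicit function theorem.

Differentiate this identity $r$ times. The result expresses $(\partial_aF)a^{(r)}$ through $\partial_y^rF\{a(y),y\}$ and terms with tame coefficients that contain a lower derivative of $a$. By induction, $e^{c_3k}|a^{(r)}|$ is tame for each $r$.

*Step 4: the function $\sigma$.* Put $\kappa(t)=t+a(\cos\omega t)^\top v(t)$. The function $\kappa(t)-t$ and each of its derivatives are $O(e^{-c_3k/2})$. So $\kappa$ is an increasing diffeomorphism for large $k$, and $\sigma=\cos(\omega\kappa^{-1})$ satisfies the stated bounds.

Let $\Lambda=2\pi/\omega$, $0<\tau<\Lambda/2$ and $y=\cos\omega\tau$. The set $\{\sigma>y\}$ is the image under $\kappa$ of the intervals $(l\Lambda-\tau,l\Lambda+\tau)$, $l\in\mathbb Z$. At all their endpoints, $\kappa(t)=t+a(y)^\top v(t)$. Poisson summation for the Schwartz function $f(t)=W_j\{t+a(y)^\top v(t)\}$ gives
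$$
\begin{aligned}
\int_{\{\sigma>y\}}w_j
&=\sum_{l\in\mathbb Z}\{f(l\Lambda+\tau)-f(l\Lambda-\tau)\}\\
&=\frac4\Lambda\sum_{l\ge1}\sin l\omega\tau\int f(t)\sin l\omega t\,dt
=\frac{4\sin\omega\tau}{\Lambda}F_j\{a(y),y\}=0 .
\end{aligned}
$$
Hence $E[Q(Z)I\{\sigma(Z)>y\}]=0$ for all $y\in(-1,1)$ and all centred $Q$ of degree at most $k$. So $\sigma$ is invisible to order $k$. ∎

**Proof of Theorem 2.** Take $p=q$, with $\beta$ the first coordinate vector. We use the identity
$$
E|\nabla^jf|^2=\sum_\alpha|\alpha|(|\alpha|-1)\cdots(|\alpha|-j+1)(EfH_\alpha)^2,
$$
where $|\cdot|$ is the Hilbert–Schmidt norm. For any integer $r\ge s$ it implies
$$
|f|_s^2\le C_r\sum_{j=1}^rE|\nabla^jf|^2, \tag{11}
$$
with $C_r$ independent of the dimension.

*Upper bound in (i).* A hidden $m$ has $\Delta=m-E(m\mid U)$. By (2), $\Delta$ is orthogonal to all polynomials of degree at most $k$. Hence $|\Delta|_s^2\ge(k+1)^s\|\Delta\|_2^2$.

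*Upper bound in (ii).* Fix $\delta\in(0,1/2)$. Let $\Pi$ be the orthogonal projection onto polynomials of degree at most $(2-4\delta)k$, and put $L=(2-3\delta)k$. In the notation of Lemma 2,
$$G(\zeta)e^{-\zeta^\top\zeta/2}=\sum_\alpha E(f_AH_\alpha)\frac{\zeta^\alpha}{\sqrt{\alpha!}}$$
is the transform of Bargmann (1961). Distinct monomials are orthogonal under radial weights, so
$$
\pi^{-q}\int_{|\zeta|^2\le L}|G(\zeta)|^2e^{-2|\mathrm{Re}\,\zeta|^2}d\zeta
=\sum_\alpha\{E(f_AH_\alpha)\}^2P(\Gamma_{|\alpha|+q}\le L).
$$
Here $\Gamma_j$ is a gamma variable with shape $j$ and unit scale, whose median is less than $j$. If $q\le\delta k$, the probability on the right is therefore at least $1/2$ for $|\alpha|\le(2-4\delta)k$. Lemma 2 now gives
$$\|\Pi f_A\|_2^2\le Ce^{-2ck}P(A)L^q/q! .$$
Since $q=o(k)$, we have $L^q/q!=e^{o(k)}$, and so $\|\Pi f_A\|_2\le Ce^{-ck}P(A)^{1/2}$.

Gaussian hypercontractivity (Nelson 1973) states that $\|Q\|_4\le3^{\deg Q/2}\|Q\|_2$ for polynomials $Q$. By duality we get a second bound,
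$$\|\Pi f_A\|_2\le3^k\|f_A\|_{4/3}\le2\cdot3^kP(A)^{3/4}.$$

As $Em^2\le2$, we have $P(|m|>t)\le2/t^2$. The representation
$$\Delta=\int_0^\infty(f_{\{m>t\}}-f_{\{m<-t\}})\,dt$$
thus converges in $L^{4/3}$. Using the first bound for $t\le16^k$ and the second for $t>16^k$ gives
$$\|\Pi\Delta\|_2\le Cke^{-ck}+C(3/4)^k .$$
Finally, $\|\Delta-\Pi\Delta\|_2^2\le\{(2-4\delta)k\}^{-s}$. Let $k\to\infty$, and then $\delta\to0$.

*Lower bound in (ii).* The $j$th squared Hermite coefficient of $\cos\omega x$ is $e^{-\omega^2}\omega^{2j}/j!$ for even $j$, and zero for odd $j$. So its variance tends to $1/2$, and $|\cos(\omega\,\cdot)|_s^2\sim\omega^{2s}/2$. By (11), the same holds for the function $\sigma$ of Theorem 3(i).

Take $\Delta(x)=\{\sigma(x_2)-E\sigma\}/|\sigma|_s$. Then $R_k(q)\ge R_k(2)\ge\{1+o(1)\}\{(2+\delta)k\}^{-s/2}$ for every $\delta\in(0,1)$.

*Lower bound in (i).* Fix $k$, an integer $r\ge\max(s,3)$, and $\eta\in(0,1)$. We construct an invisible function close to a normalized sum of Hermite polynomials of degree $k+1$. Such a sum is nearly invisible, by the central limit theorem. A small amount of invisible noise will let us remove the defect exactly.

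*The noise.* Apply Theorem 3(i) with a sufficiently large order, at least $k$, to obtain $\sigma_0=\cos(\omega\kappa^{-1})$. The angle $\omega\kappa^{-1}(Z)$ modulo $2\pi$ has a smooth positive density. Hence $\sigma_0(Z)$ has a positive density on $(-1,1)$, and by stationary phase its characteristic function is $O(|t|^{-1/2})$. For $Z'\sim N(0,I_D)$, put
$$W=D^{-1/2}\sum_{i=1}^D\{\sigma_0(Z_i')-E\sigma_0\},\qquad \xi=\eta^2W .$$
By independence of the coordinates, $\xi$ is invisible to order $k$.

Fix $D>\max(2r+4,\pi^2\eta^{-4})$. Then $\xi$ has a compactly supported $C^{r+1}$ density, positive on an interval longer than $2\pi$. So $\xi$ modulo $2\pi$ has a positive, periodic $C^{r+1}$ density. Let $F$ be an antiderivative of this density on $\mathbb R$. Then $F(y+2\pi)=F(y)+1$, and $F(\xi)$ is uniform modulo one.

*The signal.* Let $Z\sim N(0,I_N)$ be independent of $Z'$. Put
$$S_j=N^{-1/2}\sum_{i=1}^NH_j(Z_i),\qquad S=(S_1,\dots,S_k),\qquad T=S_{k+1}.$$
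As $N\to\infty$, the vector $(S,T)$ converges to $N(0,I_{k+1})$ together with all its moments.

Let $P_1,\dots,P_J$ be the nonconstant monomials of degree at most $k$ on $\mathbb R^k$. Their covariance matrix under $N(0,I_k)$ is invertible. Approximating them in $L^2$, we find $J$ functions in $C_c^\infty$ whose covariances with the $P_i$ also form an invertible matrix. For large $N$ there are therefore linear combinations $b_j$ of these functions, with coefficients bounded in $N$, such that
$$\mathrm{Cov}\{P_i(S),b_j(S)\}=I(i=j).$$

Define $d_j(y)=\mathrm{Cov}\{P_j(S),F(y-\eta T)\}$. These functions have period $2\pi$. They and their first $r+1$ derivatives tend to zero pointwise as $N\to\infty$, because $S$ and $T$ are independent in the limit. The convergence is uniform, since derivatives of order up to $r+2$ stay bounded.

*The exact correction.* For large $N$, the function
$$F_{S,T}(y)=F(y-\eta T)-\sum_jd_j(y)b_j(S)$$
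has a derivative bounded away from zero, and $F_{S,T}(y+2\pi)=F_{S,T}(y)+1$. Set
$$\Theta=F_{S,T}^{-1}\{F(\xi)\},\qquad \sigma=\eta^{-1}\sin\Theta .$$
Given $Z$, the angle $\Theta$ modulo $2\pi$ has density $F_{S,T}'$. For every $i$ and $y$,
$$\mathrm{Cov}\{P_i(S),F_{S,T}'(y)\}=d_i'(y)-d_i'(y)=0 .$$
Thus $E\{P_i(S)\mid\sigma\}=EP_i(S)$.

The function $\sigma$ is symmetric in the coordinates of $Z$. By Newton's identities, every symmetric polynomial in $Z$ of degree at most $k$ is a polynomial in $S$ of degree at most $k$. Symmetrizing, we obtain $E\{Q(Z)\mid\sigma\}=EQ(Z)$ whenever $\deg Q\le k$.

For $\deg\tilde Q\le k$ we also have $E\{\tilde Q(Z')\mid Z,\xi\}=E\tilde Q(Z')$. Since $\sigma$ is a function of $(Z,\xi)$, it follows that $E\{Q(Z)\tilde Q(Z')\mid\sigma\}=EQ(Z)\,E\tilde Q(Z')$. So $\sigma$ is invisible to order $k$ as a function of $(Z,Z')$.

*The norms.* Write $\Theta=\eta T+\xi+\varrho$. The defining equation becomes
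$$F(\xi+\varrho)-F(\xi)=\sum_jd_j(\eta T+\xi+\varrho)\,b_j(S).$$
Regard $\varrho$ as a function of real variables $(S,T,\xi)$. Implicit differentiation shows that $\varrho$ and its derivatives of order at most $r$ tend to zero uniformly as $N\to\infty$.

Consequently, for $N$ large depending on $\eta$, we have $\sigma-T=\Psi(S,T,W)$, where $\Psi$ and its derivatives of order at most $r$ are bounded by $C\eta(1+|T|+|W|)^2$. Here $C$ does not depend on $\eta$, $D$ or $N$.

Each of $S_1,\dots,S_k,T,W$ is a normalized sum of centred, independent copies of a fixed function of one coordinate. Each of its moments is therefore bounded uniformly in $N$ and $D$. The same holds for its derivative tensors, since for example $|\nabla^lS_j|^2=N^{-1}\sum_i\{H_j^{(l)}(Z_i)\}^2$ for $l\ge1$. The chain rule, Hölder's inequality and (11) give
$$\|\sigma-T\|_2+|\sigma-T|_s\le C\eta .$$
Now $ET=0$, $\|T\|_2=1$ and $|T|_s=(k+1)^{s/2}$. Taking $\Delta=(\sigma-E\sigma)/|\sigma|_s$ yields
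$$R_k(q)\ge\frac{1-C\eta}{(k+1)^{s/2}+C\eta}\qquad\text{for }q\ge N+D+1 .$$
Let $\eta\to0$.

In both lower bounds, $\sigma$ is bounded and has three continuous derivatives of polynomial growth. As $d=1$, Condition 1 holds. ∎

**Proof of Theorem 4.** (i) Let $\ell=\deg m$, and let $(U,V)$ be the coordinates of $X$ in $\mathcal S_k$ and $\mathcal S_k^\perp$. Suppose that $E(m\mid U)$ has degree less than $\ell$. Then every monomial of degree $\ell$ in $m$ contains a coordinate of $V$, so
$$|m(X)|\le C(1+|V|)(1+|X|)^{\ell-1}.$$
For fixed $t$, this gives $E\{m^{2j}I(|V|\le t)\}\le\{C_tj^{(\ell-1)/2}\}^{2j}$.

Choose a point $x_0$ at which the top homogeneous part of $m$ does not vanish. For large $j$ we have $|m|\ge cj^{\ell/2}$ on the unit ball about $\sqrt j\,x_0$. This ball has probability at least $e^{-Cj}$, so $Em^{2j}\ge(cj^{\ell/2})^{2j}$.

The two bounds imply that $E(|V|^2m^{2j})/Em^{2j}\to\infty$. But by (2) this ratio equals $\dim V$ for every $j$, a contradiction. Thus $\mathcal S_k\ne\{0\}$ and $E(e\mid U)\ne0$, and Theorem 1(ii) applies.

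(ii) Let $m(x)=x^\top Ax+b^\top x+c$ with $A$ symmetric, and let $v\perp\mathcal S_2$. Then $b^\top v=E(m\,v^\top X)=0$ and $2Av=E\{m\,(XX^\top-I_p)v\}=0$. So $m$ is constant along $v$. Conversely, the central subspace satisfies (2), so it contains $\mathcal S_2$.

For the cubic, let $D=V^2-|W|^2$ with $V\sim N(0,1)$ and $W\sim N(0,I_3)$ independent. Gaussian integration gives
$$
E\{(V^2-1)e^{\mathrm itD}\}=2\mathrm it(1-2\mathrm it)^{-3/2}(1+2\mathrm it)^{-3/2}=\frac{2\mathrm it}{(1+4t^2)^{3/2}}, \tag{12}
$$
which is odd in $t$. Replacing $t$ by $tX_1$ and averaging over $X_1$ shows that $E(X_2^2-1\mid m)=0$. The conditional means of $X_2$ and of $X_2X_j$, $j\ne2$, vanish because $m$ is even in $x_2$.

(iii) Keep the notation $D$, and let $L=4|U|^2|U'|^2$, so that $m=(D^2-L)^2$. We must show that $E(P\mid m)=0$ for each Hermite product $P$ of degree at most five that involves $V$. Since $m$ is even in every coordinate, only four types remain:
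$$H_2(V),\qquad H_2(V)H_2(\text{a coordinate of }U\text{ or }U'),\qquad H_4(V),\qquad H_2(V)H_2(W_j).$$
By (12), $E\{H_2(V)\mid D^2\}=0$, which settles the first two.

For the last two, Gaussian integration shows that $E(Pe^{\mathrm itD})$ is a real multiple of $t^2(1+4t^2)^{-3/2}(1\mp2\mathrm it)^{-1}$. Hence $E(P\cos tD)$ is a multiple of $t\varphi'(t)$, where $\varphi(t)=(1+4t^2)^{-3/2}$. This $\varphi$ is the characteristic function of $D_0=2V|W|$. Fourier inversion therefore gives, for Schwartz functions $\Phi$,
$$
E\{P\,\Phi(D^2)\}=c_P\,E\{D_0^2\Phi'(D_0^2)\}=c_P'\,E\Phi'(L),
$$
with real constants $c_P,c_P'$. The second equality holds because size-biasing turns $4\chi_1^2\chi_3^2$ into $4\chi_3^2\chi_5^2$, which is the law of $L$.

By dominated convergence we may take $\Phi(x)=e^{\mathrm itx}$. Since $L$ is independent of $(V,W)$,
$$E\{Pe^{\mathrm it(D^2-L)}\}=c_P'\,\mathrm it\,|Ee^{\mathrm itL}|^2 .$$
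This is odd in $t$, so $E\{P\mid(D^2-L)^2\}=0$. ∎
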